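# Convexity of the Stability Region of a Cooperative Wireless Network with $N$ Adaptive Relays

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a slotted random access network in which $N$ relays forward packets to a common destination with multipacket reception (MPR). Each relay adapts its transmission parameters to the set of non-empty relays. For two relays, one inequality decides whether the stability region is convex. We settle the question for every $N$, assuming that non-empty relays have positive service rates and that the i.i.d. traffic satisfies mild regularity conditions. Convexity turns out to be rigid. Besides a set of inequalities, it requires $N2^{N-1}-N^2$ equations among the service rates, and the region is then an explicit polyhedron with one constraint per relay. In particular, three or more non-adaptive relays under Rayleigh fading never have a convex stability region, however weak their interference. For the symmetric capture model, the same equations give the average delay in closed form for every $N$. If, moreover, the relays have no traffic of their own, receive at most one packet per slot in total, and do not speed each other up, then an even split of the packets minimizes the delay when the region is convex, and a single relay does so when it is not.

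## 1. Introduction

In a relay-assisted wireless network, packets that miss the destination are stored by relays, which retransmit them later. The relays interfere with each other, but only while they have something to send. It is therefore useful to let each relay announce whether its buffer is empty, so that the others can adapt their transmission probabilities.

Dimitriou and Pappas [1] analyzed this protocol for two relays. Let $\mu_i^*$ be the service rate of relay $i$ when it is the only non-empty one, and $\mu_i$ its rate when both are non-empty. They observed [1, Remark 1] that the stability region is a convex polyhedron when

$$\frac{\mu_1}{\mu_1^*}+\frac{\mu_2}{\mu_2^*}\ge 1. \tag{1}$$

Convexity is desirable, since any mixture of two stable loads is then stable without retuning the protocol. Condition (1) holds whenever the interference is weak enough, and one may expect the same in larger networks.

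We ask which adaptive protocols for $N$ relays have a convex stability region. The answer shows that the two-relay case is misleading.

### 1.1 Related work

Stability of interacting queues is usually studied through dominant systems [2, 3]. Borst, Jonckheere and Leskelä [4] treat any number of queues whose service rates decrease as the other queues grow. Already for three queues, their conditions contain stationary probabilities that have to be evaluated numerically.

For two users with MPR, the role of convexity was identified by Naware, Mergen and Tong [5]. The work closest to ours is [6]. It obtains the stability region of two and of three queue-aware users, and gives a convexity condition for two. Mohan, Gopalan and Kumar [7] construct throughput optimal schedulers that use only the empty or non-empty status of the queues, for particular conflict graphs. We are not aware of a criterion for convexity with three or more queues.

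The delay analysis of two coupled queues leads to boundary value problems [8, 1]. In the symmetric case these can be avoided by a second moment computation [9, 5, 1]. Our delay formula uses the same classical device and is akin to the pseudo-conservation laws of polling systems [10]. For identical servers that do not interact, the optimality of an even Bernoulli split was proved in a strong form by Koole [11].

### 1.2 Contribution

We allow the service rates to depend in an arbitrary way on the set of non-empty relays. They must be positive, but the stability analysis assumes neither symmetry nor monotonicity.

#### 1.2.1 Stability analysis

From the rates of single relays and of pairs we form an $N\times N$ matrix $A$. Theorem 1 gives a finite test for convexity in terms of $A$. The test is sufficient under any i.i.d. traffic of Section 2.2, and necessary under regular traffic. When it is passed, the stability region is $\{\lambda\ge0: A\lambda<\mathbf 1\}$. Apart from degenerate cases, its closure is a combinatorial cube, and the rates of single relays and pairs determine all the others.

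#### 1.2.2 Delay analysis

For the capture channel, and when the rows of $A$ can be scaled to make it symmetric, the equations in the test yield an exact linear relation among the mean queue lengths (Theorem 2). This gives the average delay of the symmetric system for every $N$. Theorem 3 then finds the best way to split a stream of single packets among symmetric pure relays that satisfy these equations and do not speed each other up.

Section 2 describes the model, and Section 3 contains the convexity criterion. Sections 4 and 5 deal with delay, and Section 6 with the splitting of traffic. Section 7 gives numerical examples. The longer proofs are in the appendices.

## 2. Model description and notation

### 2.1 Network model

Finitely many saturated sources transmit to a destination with the help of relays $1,\dots,N$, which have infinite buffers. Let $X_n\in\mathbb Z_+^N$ be the vector of relay queue lengths at the beginning of slot $n$. The *status* $S_n=\operatorname{supp}X_n$ is the set of non-empty relays.

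As in [1], the destination listens to the relays only when the sources are silent. We write $\xi_n=1$ in that case and $\xi_n=0$ otherwise. The queues evolve as

$$X_{n+1}=X_n-F_n+Y_n,$$

where $Y_n\in\mathbb Z_+^N$ counts arrivals and $F_n\in\{0,1\}^N$ counts departures.

The network is *stable* if the empty state is positive recurrent and is reached almost surely from every state.

### 2.2 Description of the traffic

The pairs $(\xi_n,Y_n)$ are i.i.d., with

$$P(\xi=1)=\tau,\qquad EY=\lambda\in\mathbb R_+^N,\qquad P(\xi=1,\,Y=0)>0 .$$

Stability may depend on more than the mean $\lambda$. We therefore fix a *traffic family*, that is, one such law for every $\lambda\in\mathbb R_+^N$, with the same $\tau$. The *stability region* $\mathcal R$ is the set of $\lambda$ for which the network is stable. The family is *regular* if:

- **(R1)** for each $i$, the joint law of $\xi$ and $(Y_j)_{j\ne i}$ does not depend on $\lambda_i$;
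- **(R2)** with positive probability, $Y_j\ge1$ for all $j$ with $\lambda_j>0$;
- **(R3)** there is a constant $K$ such that $E[Y_j(Y_k-\delta_{jk})]\le K\lambda_j\lambda_k$ for all $j,k,\lambda$.

Independent geometric or Poisson arrivals are regular. So is cooperative traffic $Y_j=G_j+Z_j$ of the following kind. The $G_j$ are independent geometric arrivals with means $\widehat\lambda_j$. The variable $Z_j$ counts the failed source packets that relay $j$ decodes and then accepts, each independently with probability $p_j$. The pair $(\widehat\lambda_j,p_j)$ is a function of $\lambda_j$, with $\widehat\lambda_j>0$ when $\lambda_j>0$.

### 2.3 Physical layer model

If $\xi_n=0$, then $F_n=0$. If $\xi_n=1$, then $F_n$ is drawn, independently of $Y_n$ and of the past, from a law that depends only on $S_n$, and it vanishes outside $S_n$. This covers every memoryless MPR channel and every adaptation of transmission probabilities or powers to the status. The *service rates* are

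$$\mu(S)=E[F_n\mid S_n=S]\in\mathbb R_+^N .$$

Throughout, we assume that $\mu_i(S)>0$ whenever $i\in S$. The channel is a *capture channel* if at most one packet departs in a slot.

For example, suppose that relay $i$ does not adapt and transmits with probability $\alpha_i>0$. Under Rayleigh fading, with mean received powers $P_i>0$ and SINR thresholds $\vartheta_i>0$, a transmission of $j$ multiplies the success probability of $i$ by $P_i/(P_i+\vartheta_iP_j)$. Hence

$$\mu_i(S)=\mu_i(\{i\})\prod_{j\in S\setminus\{i\}}(1-\beta_{ij}),\qquad \beta_{ij}=\frac{\alpha_j\vartheta_iP_j}{P_i+\vartheta_iP_j}\in(0,1). \tag{2}$$

**Table 1: Basic notation**

| Symbol | Explanation |
|---|---|
| $X_n$, $S_n$ | Queue lengths and status in slot $n$ |
| $Y_n$, $F_n$ | Arrivals and departures in slot $n$ |
| $\lambda_i$ | Total arrival rate at relay $i$ |
| $\mu_i(S)$ | Service rate of relay $i$ in status $S$ |
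| $m_i$ | Stationary mean queue length of relay $i$ |
| $e_i$, $\mathbf 1$, $\lvert x\rvert$ | Unit vector, all-ones vector, $\ell^1$ norm |

## 3. Stability analysis for the $N$-relay case – General MPR case

### 3.1 Flat protocols

Define the matrix $A=(a_{ij})$ by

$$a_{ii}=\frac1{\mu_i(\{i\})},\qquad a_{ij}=\frac{1}{\mu_j(\{i,j\})}\left(1-\frac{\mu_i(\{i,j\})}{\mu_i(\{i\})}\right),\quad j\ne i .$$

One can read $a_{ij}$ as the time that a packet of relay $j$ costs relay $i$, and $(Ax)_i$ as the workload that relay $i$ sees in state $x$. We call the protocol *flat* if this workload is processed at unit speed whenever relay $i$ is non-empty:

$$(A\mu(S))_i=1\qquad\text{for all } S \text{ and all } i\in S. \tag{3}$$

By the choice of $A$, (3) holds when $S$ has at most two elements. The larger sets give $N2^{N-1}-N^2$ equations. We also need the inequalities

$$(A\mu(S))_i\le1\qquad\text{for all } S \text{ and all } i\notin S. \tag{4}$$

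### 3.2 Conditions for a convex stability region

**Theorem 1.**

1. *If (3) and (4) hold, then under any traffic law of Section 2.2 the network is stable if and only if $(A\lambda)_i<1$ for all $i$. Thus $\mathcal R$ is convex, and its closure is the convex hull of the $2^N$ vectors $\mu(S)$.*
2. *Conversely, if $\mathcal R$ is convex for some regular traffic family, then (3) and (4) hold.*
3. *If, for some regular traffic family, $\mathcal R$ is a finite union of sets defined by finitely many linear inequalities, then (3) holds.*

*Proof.* See Appendix A for part 1, and Appendices B and C for parts 2 and 3. ∎

**Remark 1.** For $N=2$, condition (3) is automatic and (4) reduces to (1). For $N=3,4,5$, condition (3) consists of $3$, $16$ and $55$ equations. So for $N\ge3$ and regular traffic, the service rates with a convex region form a set of measure zero. By part 3, the same is true of the rates whose region can be described by linear inequalities, as in [1, Theorem 1].

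**Remark 2.** A region that is convex for one regular family is the same for all families. In particular, it depends on the cooperation policy only through the mean arrival rates.

### 3.3 Consequences

**Corollary 1.** *Suppose that (3) holds and that all inequalities in (4) are strict. Then $\overline{\mathcal R}$ is a combinatorial cube with vertices $\mu(S)$, every principal submatrix $A_{SS}$ is invertible, and*

$$(\mu_i(S))_{i\in S}=A_{SS}^{-1}\mathbf 1 .$$

*Conversely, every combinatorial $N$-cube in $[0,\tau]^N$ with a vertex at the origin and a facet in each coordinate hyperplane arises in this way from exactly one choice of service rates.*

*Proof.* Every face of $\overline{\mathcal R}$ is obtained by imposing $(Ax)_i=1$ for $i\in I$ and $x_j=0$ for $j\in J$. By strictness, this face is the convex hull of those $\mu(S)$ with $I\subseteq S$ and $J\cap S=\emptyset$. This is the face lattice of a cube. Exactly $N$ constraints are tight at the vertex $\mu(S)$, so they are linearly independent, and $A_{SS}$ is invertible.

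For the converse, write the facet opposite to $x_i=0$ as $(Ax)_i=1$. The cube has exactly one vertex with each support $S$, and this vertex must be $\mu(S)$. These rates satisfy (3), and (4) strictly. They are realized, for instance, by independent departures. ∎

Matrices for which all the vectors $A_{SS}^{-1}\mathbf 1$ are positive are familiar from linear complementarity theory [12].

**Corollary 2.** *Let $N\ge3$, let the traffic be regular, and let the rates be those of non-adaptive relays under Rayleigh fading, as in (2). Then $\mathcal R$ is neither convex nor a finite union of polyhedra.*

*Proof.* Rescaling the coordinates of the rate vectors does not change $A\mu(S)$, so we may take $\mu_i(\{i\})=1$. Then $a_{ij}=\beta_{ij}/(1-\beta_{ji})$. Equation (3) for $S=\{1,2,3\}$ and $i=1$ becomes

$$\beta_{12}\beta_{13}=\beta_{12}\beta_{23}+\beta_{13}\beta_{32},$$

which forces $\beta_{13}>\beta_{23}$. The equation for $i=2$ forces $\beta_{23}>\beta_{13}$. So (3) fails. ∎

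## 4. Delay analysis: The capture channel

Flatness also closes the second moment equations of the queue lengths. Put $\widehat\lambda=E[Y\mid\xi=1]$, which for cooperative traffic is the rate of the relays' own packets, and

$$\Gamma_{ij}=E[Y_iY_j]+\delta_{ij}\lambda_i-\widehat\lambda_i\lambda_j-\widehat\lambda_j\lambda_i .$$

**Theorem 2.** *Consider a flat protocol on a capture channel, with $E|Y|^2<\infty$. Suppose that $\omega_ia_{ij}=\omega_ja_{ji}$ for some weights $\omega_i>0$, and that $(A\lambda)_i<1$ for all $i$. Then the network is stable, the means $m_i$ are finite, and*

$$\sum_i\omega_i\bigl(1-(A\lambda)_i\bigr)m_i=\frac12\sum_{i,j}\omega_ia_{ij}\Gamma_{ij}. \tag{5}$$

*Proof.* See Appendix D. ∎

**Remark 3.** Take $Y_j=G_j+Z_j$ with geometric $G_j$ and $Z_j\in\{0,1\}$, as in [1, Section 5]. Then $\Gamma_{ii}=2\lambda_i$ and $\Gamma_{ij}=L_{ij}-\widehat\lambda_i\widehat\lambda_j$ for $i\neq j$. Here $L_{ij}$ is the probability that relays $i$ and $j$ both store a source packet in a given slot.

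## 5. Explicit expressions for the symmetrical model

Let $N\ge2$, and suppose that each non-empty relay is served at rate $\mu_k$ when $k$ relays are non-empty. Then $A=aI+b\mathbf 1\mathbf 1^{T}$, where

$$a=\frac2{\mu_1}-\frac1{\mu_2},\qquad b=\frac1{\mu_2}-\frac1{\mu_1}.$$

Condition (3) says that the mean service times form an arithmetic progression:

$$\frac1{\mu_k}=a+bk,\qquad k=1,\dots,N. \tag{6}$$

Given (6), condition (4) says that $a\ge0$. Hence, for regular traffic, $\mathcal R$ is convex if and only if (6) holds and $2\mu_2\ge\mu_1$. In that case

$$\mathcal R=\Bigl\{\lambda\ge0:\ a\max_i\lambda_i+b\sum_i\lambda_i<1\Bigr\}. \tag{7}$$

Now assume (6), a capture channel, and exchangeable traffic as in Remark 3, with common values $\lambda_1$, $\widehat\lambda_1$ and $L$. For $0<\lambda_1<\mu_N$, equation (5) and Little's law give the average delay

$$D=\frac{1}{1-\lambda_1/\mu_N}\left[\frac1{\mu_1}+\Bigl(\frac1{\mu_N}-\frac1{\mu_1}\Bigr)\frac{L-\widehat\lambda_1^{\,2}}{2\lambda_1}\right].$$

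Every two-relay protocol satisfies (6), which accounts for the existence of a closed form in that case.

## 6. Splitting the traffic among the relays

In [1], a packet decoded by both relays can be assigned to one of them at random. We now ask how the assignment probabilities should be chosen.

Consider pure relays, which have no traffic of their own. At most one packet per slot is handed to them, and only when $\xi=0$. Packets arrive at total rate $\Lambda>0$, and each goes independently to relay $i$ with probability $p_i$. The average delay is $D(p)=\sum_im_i/\Lambda$.

**Theorem 3.** *Assume this traffic, a capture channel, and symmetric rates that satisfy (6) with $b\ge0$. Let $p$ be a stable split.*

1. *If $a>0$, the splits $(1-\theta)\mathbf 1/N+\theta p$ are stable for $0\le\theta\le1$, and their delay is nondecreasing in $\theta$. In particular, the even split is optimal, with delay $\bigl[\mu_1(1-\Lambda/(N\mu_N))\bigr]^{-1}$.*
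2. *If $a=0$, then $D(p)=1/(\mu_1-\Lambda)$, whatever the split.*
3. *If $a<0$, then $\Lambda<\mu_1$ and $D(p)\ge1/(\mu_1-\Lambda)$, with equality exactly when all packets go to one relay.*

*Proof.* See Appendix E. ∎

## 7. Numerical results

We take equal received powers, Rayleigh fading and the SINR threshold $0.2$ used in [1], with no power adaptation. Let $s$ be the success probability without interference, and let each relay transmit with probability $\alpha_k$ when $k$ relays are non-empty. Then $\mu_k=\tau s\,\alpha_k(1-\alpha_k/6)^{k-1}$. The traffic in the first two examples is regular.

**Example 1. Two transmission levels.** Let $\alpha_1=\alpha^*$ and $\alpha_k=0.7$ for $k\ge2$. With two relays, the region is convex for every $\alpha^*\in(0,1]$. With three, it is convex only for $\alpha^*=0.7\cdot2809/2760\approx0.712$. With four or more it is never convex, because $1/\mu_2$, $1/\mu_3$, $1/\mu_4$ form a non-constant geometric progression.

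**Example 2. Restoring convexity.** Keep the values $\alpha_1=1$ and $\alpha_2=0.7$ of [1], and let $N=4$. Exactly one choice of the remaining probabilities gives a convex region, namely $\alpha_3\approx0.541$ and $\alpha_4\approx0.441$. By (7), that region is

$$142\max_i\lambda_i+229\sum_i\lambda_i<371\,\tau s .$$

**Example 3. Splitting.** In the model of Section 6, let $(\mu_1,\mu_2,\mu_3)=(0.3,\,0.2,\,0.15)$ and $\Lambda=0.27$. An even split over one, two or three relays gives a delay of $33.3$, $10.3$ or $8.3$ slots. By Theorem 3, no other split improves on the last value.

## 8. Conclusions and future work

For positive service rates and regular traffic, we characterized the adaptive protocols whose stability region is convex. Beyond two relays, weak interference is not enough, and the rates must satisfy an exact system of equations. On the symmetric capture channel, the same equations give the delay in closed form.

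Two questions are left open. The first is the exact stability region of flat protocols that violate (4). The second is whether, for $N\ge3$, the delay in part 1 of Theorem 3 is Schur-convex in the split.

## Appendix A. Proof of Theorem 1, part 1

Two facts are used throughout the appendices.

First, the empty state is accessible from every state, because $P(\xi=1,Y=0)>0$ and the rates are positive. So the network is stable as soon as some finite set is reached, at a positive time, in finite mean time from every state.

Second, if $U$ and $U'$ have the same law and $U'-U$ is integrable, then

$$E(U'-U)=0. \tag{8}$$

This follows by truncating both variables and using dominated convergence.

**A Lyapunov function.** Let $x\ge0$, $x\ne0$. Subtract from $x$ a multiple of $\mu(\operatorname{supp}x)$ until some coordinate vanishes, and repeat. This gives

$$x=\sum_{k=1}^{l}t_k\,\mu(S^k),\qquad t_k>0,\qquad \operatorname{supp}x=S^1\supsetneq\dots\supsetneq S^l\ne\emptyset. \tag{9}$$

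By (3) and (4), $(Ax)_i\le\sum_kt_k$ for every $i$, with equality for $i\in S^l$. Hence

$$\Phi(x):=\max_i(Ax)_i=\max_{i\in\operatorname{supp}x}(Ax)_i=\sum_kt_k>0. \tag{10}$$

It follows that $\{x\ge0:\Phi(x)\le1\}$ is the convex hull of the vectors $\mu(S)$, including $\mu(\emptyset)=0$.

**Necessity of $\Phi(\lambda)<1$.** Let the network be stable, and let $\pi(S)$ be the stationary probability of status $S$. By (8), $\lambda=\sum_S\pi(S)\mu(S)$. Therefore $\Phi(\lambda)\le1-\pi(\emptyset)<1$.

**Sufficiency.** We use the fluid limit method [13]. Let $\Phi(\lambda)<1$, and fix an integer $T>\max_{x\ge0,\,|x|=1}\Phi(x)/(1-\Phi(\lambda))$. Write

$$X_n=X_0+n\lambda-\sum_{l<n}\mu(S_l)+W_n,\qquad W_n=\sum_{l<n}(Y_l-\lambda)-\sum_{l<n}\bigl(F_l-\mu(S_l)\bigr).$$

Consider any sequence of sample paths with $r=|X_0|\to\infty$ and $\max_{n\le Tr}|W_n|=o(r)$. By the Arzelà–Ascoli theorem, along a subsequence $X_{\lfloor rt\rfloor}/r$ converges uniformly on $[0,T]$ to a Lipschitz path $x(t)\ge0$.

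If $x_i(t)>0$, then for large $r$ we have $i\in S_l$ whenever $l/r$ is near $t$. By (3), $(Ax)_i$ then has derivative $(A\lambda)_i-1$ at $t$.

Let $t\in(0,T)$ be a point where $x(t)\ne0$ and $\Phi(x(\cdot))$ is differentiable. By (10), the maximum defining $\Phi(x(t))$ is attained at some $i$ with $x_i(t)>0$. The function $\Phi(x(\cdot))-(Ax(\cdot))_i$ is nonnegative and vanishes at $t$, so

$$\frac{d}{dt}\Phi(x(t))=(A\lambda)_i-1\le\Phi(\lambda)-1 .$$

By the choice of $T$, $x(T)=0$. Thus $X_{Tr}=o(r)$ along every such sequence of paths.

The first sum in $W_n$ obeys the strong law of large numbers, and the second is a martingale with bounded increments. So $\max_{n\le Tr}|W_n|/r\to0$ in probability, uniformly in the initial state, and the same then holds for $|X_{Tr}|/r$. These variables are uniformly integrable, since $|X_{Tr}|\le r+\sum_{l<Tr}|Y_l|$. Therefore

$$E_x|X_{T|x|}|\le|x|/2$$

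outside a finite set. Iterating this bound shows that the finite set is reached in mean time at most $2T|x|$. Since $E|Y|<\infty$, stability follows. ∎

## Appendix B. The boundary of the stability region near an axis

Assume that the traffic is regular, and fix a relay $i$. Let $\underline\mu=\min_{S}\min_{j\in S}\mu_j(S)$. Write $z=(\lambda_j)_{j\ne i}$, and let $\Delta=\{z\ge0:|z|\le\underline\mu/2\}$.

As in [2, 3], we introduce the *saturated system*, in which relay $i$ sends dummy packets and always belongs to the status. By (R1), the other queues then form a Markov chain whose law depends only on $z$. No monotonicity is available, so we compare the two systems directly.

**Lemma 1.** *For $z\in\Delta$, this chain has a unique stationary law. Let $\pi_z(S)$, $S\ni i$, be the corresponding law of the status, and put $g(z)=\sum_S\pi_z(S)\mu_i(S)$. Then:*

1. *$\sum_S\pi_z(S)\mu_j(S)=z_j$ for $j\ne i$.*
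2. *$\pi_z$ is carried by the subsets of $\{i\}\cup\operatorname{supp}z$, and gives positive mass to this set itself.*
3. *$\pi_z(\{S:|S|\ge3\})\le C|z|^2$, with $C$ independent of $z$.*
4. *The original network is stable if $\lambda_i<g(z)$, and is not stable if $\lambda_i>g(z)$.*

*Proof.* Let $U_n$ and $Y_n^\circ$ be the total backlog and the total arrivals of the relays other than $i$. When $U_n\ge1$, one of these relays has a departure with probability at least $\underline\mu$, so $U_n$ has drift at most $-\underline\mu/2$. Hence, in both systems,

$$E[\text{time until } U=0]\le 2U_0/\underline\mu. \tag{11}$$

This gives existence and uniqueness of the stationary law. Statement 1 follows from (8). Statement 2 follows from statement 1, the positivity of the rates, and (R2).

For statement 3, apply (8) to $(U-1)^+$ in the stationary saturated system. If $U=0$, its mean increment is at most $E[Y^\circ(Y^\circ-1)]\le K|z|^2$, by (R3). If $U=1$, it is at most $|z|$. If $U\ge2$, it is at most $-\underline\mu/2$. Statement 1 gives $P(U\ge1)\le|z|/\underline\mu$. Therefore

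$$\tfrac12\,\underline\mu\,P(U\ge2)\le(K+1/\underline\mu)\,|z|^2 .$$

Since $|S|\ge3$ implies $U\ge2$, statement 3 follows.

For statement 4, start the original network from $re_i$, and couple it with the saturated system until relay $i$ empties. In the saturated system, almost surely,

$$\frac1n\sum_{l<n}(Y_{l,i}-F_{l,i})\to\lambda_i-g(z).$$

If the limit is positive, the partial sums are almost surely bounded below. For large $r$, relay $i$ then has a positive probability of never emptying, and the network is not stable.

Now let $\lambda_i<g(z)$. Let $\sigma$ be the first time $n\ge1$ with $U_n=0$, and mark the quantities of the saturated system by a tilde. By (11), $E\sigma\le2$ and $E\tilde\sigma\le2$. The coupling lasts for at least $r$ slots, so

$$EX_{\sigma,i}-r=E\sum_{n<\sigma}\bigl(\lambda_i-\mu_i(S_n)\bigr)\le E\sum_{n<\tilde\sigma\wedge r}\bigl(\lambda_i-\mu_i(\tilde S_n)\bigr)+\lambda_iE(\sigma-r)^+ .$$

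As $r\to\infty$, the first term on the right tends to $(\lambda_i-g(z))E\tilde\sigma<0$, by the cycle formula for $\pi_z$. By (11) and dominated convergence,

$$E(\sigma-r)^+\le\frac2{\underline\mu}\,E[U_r;\ \sigma>r]\le\frac2{\underline\mu}\,E\Bigl[\sum_{n<\tilde\sigma}Y_n^\circ;\ \tilde\sigma>r\Bigr]\to0 .$$

Thus queue $i$, observed at the times when $U=0$, has uniformly negative drift outside a finite set. Foster's criterion, together with $E\sigma\le2$ and (11), gives stability. ∎

## Appendix C. Proof of Theorem 1, parts 2 and 3

For $N=1$ there is nothing to prove, so let $N\ge2$. Fix $i$ and keep the notation of Appendix B. For $S\ni i$, put $c(S)=(A\mu(S))_i-1$. By Lemma 1(1),

$$h(z):=a_{ii}g(z)+\sum_{j\ne i}a_{ij}z_j-1=\sum_{S\ni i}\pi_z(S)\,c(S).$$

We have $c(S)=0$ for $|S|\le2$. By Lemma 1(2) and 1(3), therefore,

$$h \text{ vanishes on the coordinate axes,}\qquad |h(z)|\le C'|z|^2\ \text{ on } \Delta. \tag{12}$$

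**Step 1.** *Under the hypothesis of part 2 or part 3, for every $z\in\Delta$ we have $h(tz)=0$ for all small $t>0$.*

By Lemma 1(4), $g(z)$ is the supremum of the stable values of $\lambda_i$.

Suppose that $\mathcal R$ is convex. Then $g$ is concave on $\Delta$, and so is $h$, because $a_{ii}>0$. By (12), $h$ vanishes at all vertices of the simplex $\Delta$, so $h\ge0$. On the other hand, concavity and (12) give $h(z)\le h(tz)/t\le C't|z|^2$ for $0<t\le1$. Hence $h=0$ on $\Delta$.

Under the hypothesis of part 3, $g(tz)$ is an affine function of $t$ on some interval $(0,t_0)$, and so is $h(tz)$. An affine function that is $O(t^2)$ vanishes.

**Step 2.** *The protocol is flat.*

Suppose that $S\ni i$ is a minimal set with $c(S)\ne0$. Choose $z\in\Delta$ with support $S\setminus\{i\}$. By Lemma 1(2) and minimality, $h(tz)=\pi_{tz}(S)c(S)\ne0$ for all $t\in(0,1]$. This contradicts Step 1. As $i$ was arbitrary, (3) holds. In particular, part 3 is proved.

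**Step 3.** *If $\mathcal R$ is convex, then $(A\lambda)_i\le1$ for all $\lambda\in\mathcal R$.*

Suppose that $\lambda\in\mathcal R$ has $(A\lambda)_i>1$. Choose $t\in(0,1)$ with $t(\lambda_j)_{j\ne i}\in\Delta$. By Lemma 1(4), $(1-\delta)\mu(\{i\})\in\mathcal R$ for $0<\delta<1$, and so

$$\lambda'=t\lambda+(1-t)(1-\delta)\mu(\{i\})\in\mathcal R .$$

For small $\delta$ we have $(A\lambda')_i>1$. Since $h=0$ on $\Delta$, this means that $\lambda'_i>g((\lambda'_j)_{j\ne i})$, which contradicts Lemma 1(4).

**Step 4.** *If $\mathcal R$ is convex, then (4) holds.*

We use induction on $N$. Let $S\neq\emptyset$ and $i\notin S$. A relay without arrivals empties almost surely and stays empty. So the stability region of the subnetwork formed by $S$ is $\{\lambda\in\mathcal R:\operatorname{supp}\lambda\subseteq S\}$. This set is convex, and the traffic of the subnetwork is regular.

By the induction hypothesis and part 1, $\mu(S)$ lies in the closure of this set. Step 3 now gives $(A\mu(S))_i\le1$. ∎

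## Appendix D. Proof of Theorem 2

Let $Q=(\omega_ia_{ij})$, which is symmetric, and let $V(x)=x^TQx$. By (3),

$$x^TQ\mu(S)=\sum_i\omega_ix_i\qquad\text{whenever }\operatorname{supp}x\subseteq S. \tag{13}$$

The procedure that gave (9) leads from any $x\ge0$ to the origin, and by (13) the function $V$ decreases along the way. Hence $V\ge0$ on $\mathbb R_+^N$. Again by (13),

$$E[V(X_1)-V(X_0)\mid X_0=x]=-2\sum_i\omega_i\bigl(1-(A\lambda)_i\bigr)x_i+E_x\bigl[(Y-F)^TQ(Y-F)\bigr]. \tag{14}$$

The last term is bounded in $x$, so Foster's criterion gives stability. Averaging (14) over time and using Fatou's lemma gives $m_i<\infty$. Consequently $V(X_1)-V(X_0)$ is integrable in the stationary regime, and by (8) it has mean zero.

In that regime $EF=\lambda$. On a capture channel, $E[F_iF_j]=\delta_{ij}\lambda_i$. Moreover $E[Y_iF_j]=\widehat\lambda_i\lambda_j$, because $F=0$ when $\xi=0$, and $F$ is independent of $Y$ given $\xi=1$. Thus $E[(Y-F)(Y-F)^T]=\Gamma$, and (5) follows from (14). ∎

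## Appendix E. Proof of Theorem 3

Each slot contains at most one arrival or departure. So the stationary law is that of the continuous-time chain $X(t)$ with generator

$$\mathcal Lf(x)=\sum_i\lambda_i\nabla_if(x)-\mu_k\sum_{j\in S}\nabla_jf(x-e_j).$$

Here $\lambda=\Lambda p$, $S=\operatorname{supp}x$, $k=|S|$ and $\nabla_if(x)=f(x+e_i)-f(x)$.

**Parts 2 and 3.** If $a\le0$, then $k\mu_k\le\mu_1$ for all $k$. Balancing the flow between consecutive values of $|X|$ gives

$$\Lambda\,P(|X|=n)\le\mu_1P(|X|=n+1).$$

Summing over $n$ gives $\Lambda<\mu_1$. Summing with weights $n+1$ gives $E|X|\ge\Lambda/(\mu_1-\Lambda)$. If $a=0$, or if only one relay is used, then $|X|$ is an M/M/1 queue and equality holds. Otherwise some state with $k\ge2$ has positive probability. Since $k\mu_k<\mu_1$ in that state, the inequality is strict.

For part 1 we need a monotonicity property of the vector $m(\lambda)$ of mean queue lengths. We obtain it by commuting the generator with the discrete gradient, as is done in one dimension in [14]. The point is that, for the rates (6), the resulting derivative process is contracted in mean square.

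**Lemma 2.** *Let $a>0$ and $b\ge0$. For any two stable vectors $\lambda$ and $\lambda'$,*

$$(\lambda-\lambda')^TA\,\bigl(m(\lambda)-m(\lambda')\bigr)\ge0 .$$

*Proof.* Put $v=\lambda-\lambda'$. Extend (6) to all $k\ge0$, and set

$$q_k=1-\frac{\mu_{k+1}}{\mu_k}=b\mu_{k+1},\qquad \kappa_k=(k+1)\mu_{k+1}-k\mu_k=a\mu_k\mu_{k+1}.$$

Then $\kappa_k>0$, $0\le q_k<1$ and $kq_k<1$.

*The derivative process.* Run $X(t)$ from the empty state, with arrival rates on the segment between $\lambda'$ and $\lambda$. Define $w(t)\in\mathbb R^N$, with $w(0)=0$, as follows. Let $u$ be $w$ with the coordinates in $S$ set to zero, and let $\zeta=\mathbf 1^Tu$.

- Between jumps of $X$, $\ \dot w=v-\kappa_ku$.
- At an arrival, $w$ does not change.
- At a departure from relay $j$, $w$ is replaced by $w-q_ku+q_k\zeta e_j$. Here $k$, $u$ and $\zeta$ are taken just before the jump.

Note that $|w(t)|\le t|v|$. Let $\mathcal G$ be the generator of $(X,w)$. We claim that

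$$\mathcal G(w\cdot\nabla f)=w\cdot\nabla\mathcal Lf+v\cdot\nabla f. \tag{15}$$

To see this, compare the coefficients of $w_i$. If $i\in S$, both equal $\mathcal L\nabla_if(x)$, because $x$ and $x+e_i$ have the same support. If $i\notin S$, both equal

$$\sum_l\lambda_l\nabla_l\nabla_if(x)+\sum_{j\in S}\bigl[\mu_{k+1}\nabla_if(x-e_j)+(\mu_k-\mu_{k+1})\nabla_jf(x-e_j)\bigr]-(k+1)\mu_{k+1}\nabla_if(x).$$

The operator $\mathcal L$ is bounded in the norm $\sup_x|f(x)|/(1+|x|)$. Its derivative $\partial_v$ with respect to the arrival rates, in the direction $v$, is $v\cdot\nabla$. Let $P_t=e^{t\mathcal L}$. Duhamel's formula, followed by (15) applied to $w(s)\cdot\nabla P_{t-s}f(X(s))$, gives

$$\partial_vP_tf(0)=\int_0^tE\bigl[v\cdot\nabla P_{t-s}f(X(s))\bigr]\,ds=E\bigl[w(t)\cdot\nabla f(X(t))\bigr].$$

Taking $f$ linear, we obtain $\partial_vEX(t)=Ew(t)$.

*Contraction.* Let $V(w)=w^TAw=a\|w\|_2^2+b(\mathbf 1^Tw)^2\ge0$, and put $\rho=\sum_{j\in S}w_j$. The motion between jumps contributes to $\mathcal GV$ the term

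$$2v^TAw-2\kappa_k\bigl[a\|u\|_2^2+b\zeta(\zeta+\rho)\bigr].$$

The jumps preserve $\mathbf 1^Tw$, and contribute

$$a\mu_kq_k\bigl[-k(2-q_k)\|u\|_2^2+2\zeta\rho+kq_k\zeta^2\bigr].$$

Since $a\mu_kq_k=b\kappa_k$, the terms in $\zeta\rho$ cancel, and

$$\mathcal GV=2v^TAw-\kappa_k\Bigl[\bigl(2a+bk(2-q_k)\bigr)\|u\|_2^2+b(2-kq_k)\zeta^2\Bigr]\le2v^TAw .$$

Therefore

$$0\le EV(w(t))\le2\int_0^tv^TA\,\partial_vEX(s)\,ds .$$

Integrate this along the segment from $\lambda'$ to $\lambda$, divide by $t$, and let $t\to\infty$. At both endpoints, the law of $X(s)$ converges to the stationary law $\pi$ and is bounded by $\pi/\pi(0)$. The means are finite by Theorem 2, so $EX(s)\to m$ by dominated convergence. This proves the lemma. ∎

**Part 1.** Let $v=\Lambda(p-\mathbf 1/N)$ and $\lambda(\theta)=\Lambda\mathbf 1/N+\theta v$. By (7), $\lambda(\theta)$ is stable for $0\le\theta\le1$. For the present traffic, $\Gamma$ is diagonal with $\Gamma_{ii}=2\lambda_i$. So (5) reads

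$$\Bigl(1-\frac{\Lambda}{N\mu_N}\Bigr)\sum_im_i(\lambda(\theta))=\frac\Lambda{\mu_1}+a\,\theta\,\psi(\theta),\qquad \psi(\theta)=v^Tm(\lambda(\theta)).$$

Since $\mathbf 1^Tv=0$, we have $Av=av$, and Lemma 2 shows that $\psi$ is nondecreasing. By symmetry, $\psi(0)=0$. Hence $\theta\psi(\theta)$ is nondecreasing, and so is the delay. Setting $\theta=0$ gives the stated minimum. ∎
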